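\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}

\title{Rare Classes First: A Sharp Threshold for Local Pseudo-Label Propagation on Long-Tailed Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Label-free methods for imbalanced node classification start from crude pseudo-labels and use the graph to improve them. We determine how crude these pseudo-labels may be, in a sparse block model with arbitrary class frequencies and independent pseudo-label errors. All classes have mean degree $d$ and homophily $\lambda$, with $d\lambda^2<1<d\lambda$. We consider all local rules, including message-passing networks of any fixed depth. As the pseudo-labels become weak, an explicit critical class frequency emerges, whose leading constant is given by Bessel functions. For every rarer class, belief propagation finds a constant fraction of the nodes with precision tending to one. Every more frequent class is invisible to local rules, provided that the rarer classes have small total frequency. When their total frequency is a constant, they lower the threshold of the other classes polynomially. For sufficiently many equal classes, we prove that the optimal local accuracy jumps discontinuously, as predicted by Zhang, Moore and Zdeborov\'a, and we locate the jump up to a factor $1+o(1)$. We do the same for noisy labels, which answers a question of Kanade, Mossel and Schramm in this parameter range.
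\end{abstract}

\section{Introduction}

Class-balanced sampling is a standard remedy for long-tailed data \citep{kang}, but it needs labels. ImGCL \citep{imgcl} removes this need in graph contrastive learning. It clusters node representations into pseudo-labels, resamples the nodes accordingly, and repeats. The effect can be large. On the rarest class of Amazon-Computers, the baseline classifier of \citet{imgcl} has precision $95.8\%$ and recall $4.1\%$, and their method raises the recall to $88.2\%$.

The theory of such loops does not say when they start to work. The convergence statement for ImGCL concerns two Gaussians on a line, involves no graph, and assumes that the classifier is already close to the optimum. Its authors point out that heavy imbalance may violate this assumption. This leads to the question:

\emph{How good must the initial pseudo-labels be for a graph to amplify them, and which classes of a long-tailed distribution benefit?}

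We study the question in the sparse stochastic block model below the Kesten--Stigum bound. Using the cavity method, \citet{zmz} predicted that with enough classes the accuracy of belief propagation jumps at a critical fraction of known labels. \citet{kms} proved that any fixed fraction of correct labels suffices when there are enough equal classes, and left the case of noisy labels open. To our knowledge, the critical fraction has not been determined at bounded degree, and the jump has not been proved. Our contributions, all for fixed $d\lambda^2<1<d\lambda$ and for local rules, are as follows.

\begin{itemize}
\item \emph{A critical class frequency.} For weak pseudo-labels with independent errors, we give an explicit frequency $\pi_*$, sharp up to a factor $1+o(1)$. Rarer classes are recovered with constant recall. More frequent classes are invisible, as long as the rarer ones have total frequency $o(1/\log(1/\pi_*))$ (Theorem~\ref{thm:main}).
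\item \emph{A first-order transition.} For a large number of equal classes, we prove the predicted jump and find its location, both for a few correct labels and for a complete but noisy labeling (Theorem~\ref{thm:jump}).
\item \emph{Cooperation between classes.} When the recovered classes fill a constant part of the graph, they change the exponent of the threshold for the others. We bound the new exponent from both sides (Theorem~\ref{thm:help}).
\end{itemize}

\section{Background}

\paragraph{Long-Tailed Block Model.}
There are $n$ nodes with independent labels $y_v\sim\pi=(\pi_1,\dots,\pi_K)$. Given the labels, each pair $u,v$ is joined independently with probability
\[
\frac dn\Big(1-\lambda+\lambda\,\frac{\one\{y_u=y_v\}}{\pi_{y_u}}\Big).
\]
Every class has mean degree $d$ and the same homophily $\lambda$. We fix $d$ and $\lambda$ with
\begin{equation}\label{eq:range}
d\lambda^2<1<d\lambda ,
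\end{equation}
and put
\[
a=d\lambda,\qquad r=\frac{\ln d}{\ln(1/\lambda)}\in(1,2),\qquad b=r-1 .
\]
Thus $d\lambda^r=1$ and $\lambda^{-b}=a$. For equal classes, an arbitrarily small fraction of labels is known to help when $d\lambda^2>1$, and a vanishing fraction is useless when $d\lambda<1$ \citep{kms}. Condition \eqref{eq:range} is the range in between.

\paragraph{Pseudo-Labels.}
Node features enter only through an initial pseudo-labeling. Independently, each node receives a pseudo-label with probability $\gamma\in(0,1]$. This pseudo-label is copied from $y_v$ with probability $\alpha\in(0,1]$, and is otherwise a fresh draw from $\pi$. For a class with $\pi_k\ll\alpha$, the precision is about $\alpha$ and the recall about $\gamma\alpha$. The case $\alpha=1$ reveals a few true labels. The case $\gamma=1$ labels every node, as a clustering step does.

\paragraph{Local Rules.}
A local rule is a set $A$ of rooted pseudo-labeled graphs of some depth $t$. It selects the nodes whose depth-$t$ neighborhood lies in $A$. This includes every message-passing network of fixed depth that takes the pseudo-labels as input.

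We always let $n\to\infty$ first. Neighborhoods then converge to a Galton--Watson tree with Poisson$(d)$ offspring \citep{bjr,mns}. On this tree, each child copies the label of its parent with probability $\lambda$ and otherwise draws a new one from $\pi$. Let $P_k$ be the law of the pseudo-labeled tree when the root has class $k$, and let $P=\sum_k\pi_kP_k$. The rule $A$ has recall $P_k(A)$, selection rate $P(A)$ and precision $\pi_kP_k(A)/P(A)$. Define
\[
\Adv_k=\sup_{t,A}\big(P_k(A)-P(A)\big).
\]
There are countably many neighborhoods of depth $t$, so their empirical laws converge in total variation, in probability. Hence $\Adv_k$ also bounds depth-$t$ rules chosen after seeing the whole graph, whatever loss, clustering or resampling is used to train them.

\paragraph{Belief Propagation.}
Let $\pi_jX^{(t)}_j$ be the posterior probability that the root has class $j$, given the tree to depth $t$. Then $X^{(t)}_j$ is the likelihood ratio of $P_j$ to $P$, and
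\begin{equation}\label{eq:bp}
X^{(t+1)}_j\ \propto\ X^{(0)}_j\prod_{\text{children }v}\big(1-\lambda+\lambda X^{(t)}_{v,j}\big),\qquad \sum_j\pi_jX_j^{(t+1)}=1 .
\end{equation}
This recursion, which uses the model parameters, is the optimal local way to refine soft pseudo-labels.

The descendants reached from the root by copying form the \emph{copy cluster}, a Poisson$(a)$ branching process. Let $\theta>0$ be its survival probability, so $\theta=1-e^{-a\theta}$. Let $\theta_2=1-(1+a\theta)e^{-a\theta}$ be the probability that it survives through at least two children.

\section{The Critical Class Frequency}

We consider sequences of instances $(K,\pi,\gamma,\alpha)$. All proofs are in Appendix~\ref{app:proofs}, and related work is discussed further in Appendix~\ref{app:related}.

\subsection{Arbitrary Class Frequencies}

Let $J_0,J_1$ be the Bessel functions, with first positive zeros $j_0=2.404\ldots$ and $j_1=3.831\ldots$. For $\beta\in(1/2,1]$ define the continuous function
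\[
c(\beta)=\max_{0\le\omega\le j_1}\frac{\omega J_1(\omega)}{J_0((1-\beta)\omega)} .
\]
In particular $c(1)=j_0J_1(j_0)=1.248\ldots$. Put
\begin{equation}\label{eq:pistar}
s=\gamma\alpha^r,\qquad \beta=1-b\,\frac{\ln\alpha}{\ln s}\in\Big[\frac1r,1\Big],\qquad
\pi_*=\Big(\frac{s\,\log_a^2(1/s)}{c(\beta)}\Big)^{1/b}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:range}, fix $\varepsilon\in(0,1)$, and let $\gamma\alpha\to0$. The following hold uniformly over the classes.
\begin{enumerate}
\item[(a)] If $\pi_k\le(1-\varepsilon)\pi_*$, then $\Adv_k=\theta+o(1)$. For all large enough $t$, the rule $\{\pi_kX_k^{(t)}>1-\pi_k^{1/4}\}$ has precision $1-o(1)$ and recall at least $\theta_2-o(1)$.
\item[(b)] Suppose that the classes with $\pi_j<(1+\varepsilon)\pi_*$ have total frequency $o(1/\ln(1/s))$. If $\pi_k\ge(1+\varepsilon)\pi_*$, then $\Adv_k=O(1/\ln(1/s))$.
\end{enumerate}
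\end{theorem}

\paragraph{Interpretation.}
Up to logarithmic factors, $\pi_*$ is $\text{precision}\times\text{recall}^{1/b}$. Below it, a vanishing recall is amplified to a constant. Drawing equally many confident nodes from each such class gives a training set that is balanced over these classes and almost free of label errors. Above $\pi_*$, under the hypothesis of (b), no local rule with constant recall can even double the share of a class. That hypothesis holds for $\pi_k\propto k^{-z}$ and for $\pi_k\propto z^{-k}$, with any fixed $z>1$ and any $K$.

The rare classes come first because homophily is the same for all classes. A nearby pseudo-label is stronger evidence when its class is rare.

The constant has the following informal origin. Give a message $X=X_k$ the \emph{level} $x=\ln X/\ln(1/\pi_k)$ and the weight $X^r$. An edge lowers the level slightly and preserves the total weight, because $d\lambda^r=1$. Two messages that meet add their levels, and are lost if the sum exceeds $1$. Pseudo-labels inject weight at level $\beta$. After rescaling, a stationary weight profile solves
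\begin{equation}\label{eq:limit}
G(x)=\sigma\one\{x<\beta\}+\frac12\int_x^1(G*G)(y)\,dy,\qquad 0\le x\le1 ,
\end{equation}
where $\sigma$ measures the strength of the pseudo-labels. A bounded nonnegative solution exists exactly when $\sigma\le c(\beta)$.

\subsection{A First-Order Transition}

Take $\pi_k=1/K$ and $T=\ln K/\ln(1/\lambda)$. We consider two families indexed by $p\in(0,1]$:
\[
\begin{array}{lll}
\text{revealed labels:}&(\gamma,\alpha)=(p,1),& p_*=c(1)\,K^{-b}\,T^{-2};\\[2pt]
\text{noisy labels:}&(\gamma,\alpha)=(1,p),& p_*=\big(c(1/r)\,K^{-b}\,T^{-2}\big)^{1/r}.
\end{array}
\]
Write $\Adv(p)$ for the common value of the $\Adv_k$, and $\mathrm{Acc}(p)$ for the supremum of the accuracies of local $K$-class classifiers.

\begin{theorem}\label{thm:jump}
Assume \eqref{eq:range} and let $K\to\infty$. In each family there is $p_c=(1+o(1))p_*$ such that
\begin{align*}
&\Adv(p)=o(1),&&\mathrm{Acc}(p)=o(1)&&\text{uniformly over }p<p_c,\\
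&\Adv(p)\ge\theta-o(1),&&\mathrm{Acc}(p)\ge\theta_2-o(1)&&\text{uniformly over }p>p_c .
\end{align*}
In particular, both functions are discontinuous at $p_c$ for every sufficiently large $K$.
\end{theorem}

\paragraph{Interpretation.}
The jump occurs at a single value of $p$ for a fixed finite $K$. An arbitrarily small improvement of the initial pseudo-labels can therefore change the outcome by a constant. For a complete pseudo-labeling, an initial accuracy of $K^{-\ln a/\ln d}$ is already enough.

\subsection{Recovered Classes Help the Others}

For $x\in[0,1)$, let
\[
b(x)=\frac{\ln a}{\ln\big(1+(1-x)(d-a)/a\big)} .
\]
This function increases from $b(0)=b$. It is the exponent of the graph that remains when classes of total frequency $x$ are deleted.

\begin{theorem}\label{thm:help}
Assume \eqref{eq:range}, fix $x,\varepsilon\in(0,1)$ and $b'>0$, and let $\gamma\alpha\to0$. Put $\pi'=\alpha(\gamma\alpha)^{1/b'}$.
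\begin{enumerate}
\item[(a)] Suppose that $b'<b(\theta_2x)$ and that the classes with $\pi_j\le(1-\varepsilon)\pi_*$ have total frequency at least $x$. Then every class with $\pi_k\le\pi'$ has a local rule with recall at least $\theta-o(1)$ and selection rate $o(1)$.
\item[(b)] Suppose that $b(x)<\min(b',1)$ and that the classes with $\pi_j<\pi'$ have total frequency at most $x$. Then $\sup_{t,A}|P_k(A)-P_l(A)|=o(1)$ whenever $\pi_k,\pi_l\ge\pi'$.
\end{enumerate}
\end{theorem}

\paragraph{Interpretation.}
For $b'>b$, the frequency $\pi'$ is polynomially larger than $\pi_*$. So the hypothesis of Theorem~\ref{thm:main}(b) cannot be dropped. The rule in (a) discards paths that run through many nodes already assigned to other classes. In this sense, setting aside what has been learned provably helps with the remaining classes.

\section{Case Study: Mean Degree Eight}

Let $d=8$ and $\lambda=1/4$. Then $a=2$, $b=1/2$, $\theta\approx0.80$ and $\theta_2\approx0.47$. For $K$ equal classes, the critical fraction of revealed labels is asymptotic to
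\[
\frac{c(1)}{\sqrt K\,\log_4^2K}.
\]
The critical accuracy of a complete pseudo-labeling has order $K^{-1/3}(\log K)^{-4/3}$. For $\pi_k\propto k^{-2}$ and a fraction $\gamma\to0$ of revealed labels, the critical frequency is $\gamma^2\log_2^4(1/\gamma)/c(1)^2$. A class one percent below it is found with recall at least $0.47$ and precision tending to one. A class one percent above it is invisible to local rules. These are limiting statements, and we make no claim about the speed of convergence.

\section{Conclusion}

For sparse block models satisfying \eqref{eq:range}, we found the sharp condition under which local propagation amplifies weak pseudo-labels. It applies class by class while the recovered classes have small total frequency, and the transition is discontinuous for many equal classes. The positive results use optimal or specially designed local rules, so they do not show that ImGCL itself reaches the threshold. The negative results do not cover non-local algorithms. The exact exponent between the two bounds of Theorem~\ref{thm:help} remains open, as does the case of class-dependent homophily.

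\appendix
\section{Mathematical Proofs}\label{app:proofs}

Expectations $\E$ are under $P$. The sequence $X^{(t)}$, started at $X^{(-1)}\equiv1$, is a bounded martingale. Its limit $X^{(\infty)}$ satisfies $\Adv_k=\frac12\E|X_k^{(\infty)}-1|=\E(1-X_k^{(\infty)})_+$.

We will use events $A$ that depend on the infinite tree and on independent randomness. For such events $P_k(A,\,X_k^{(\infty)}\le\ell)\le\ell P(A)$. So if $P(A)\to0$, thresholding $X_k^{(t)}$ at large $t$ gives a local rule with recall at least $P_k(A)-o(1)$ and selection rate $o(1)$.

We also use the classical fact that $a^{-t}$ times the size of generation $t$ of the copy cluster converges almost surely, and that the limit is positive on survival \citep{ks}.

For a scale $\rho\to\infty$ we write $S=\ln\rho$ and $T=S/\ln(1/\lambda)$. Note that $\gamma\alpha\le s^{1/r}$.

\subsection{The Limiting Equation}

Fix $\sigma>0$ and $\beta\in(1/2,1]$. For a finite measure $\nu$ on $[0,1]$ let
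\[
(\cT\nu)(x)=\sigma\one\{x<\beta\}+\tfrac12(\nu*\nu)((x,1]).
\]
We identify a function with the measure that has it as density, so \eqref{eq:limit} reads $G=\cT G$. We metrize weak convergence by $\dist(\nu,\nu')=\sum_{i\ge0}2^{-i}|\int x^i\,d(\nu-\nu')|$.

\begin{lemma}\label{lem:eq}
\begin{enumerate}
\item[(i)] Equation \eqref{eq:limit} has a bounded nonnegative solution if and only if $\sigma\le c(\beta)$.
\item[(ii)] Let $\sigma<c(\beta)$. Let $\bar G$ be such a solution with $c(\beta)$ in place of $\sigma$, and let $\cK=\{\nu:0\le\nu\le\bar G\}$. There is $\delta\in(0,1]$ such that $\nu\le\cT\nu$ and $\dist(\nu,\cK)\le\delta$ imply $\nu\in\cK$.
\item[(iii)] Let $\sigma>c(\beta)$. There is $\delta\in(0,1/8)$ such that no finite measure satisfies
\begin{equation}\label{eq:super}
\nu\ge\big(\sigma\one\{x<\beta\}+\tfrac12(\nu*\nu)((x,1))\big)\,dx\quad\text{on }(\delta,1).
\end{equation}
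\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $G(0)=\omega^2/2$. Then \eqref{eq:limit} is equivalent to $G(1)=0$ together with
\[
G(x)=\omega^2/2-\sigma\one\{x\ge\beta\}-\tfrac12\int_0^xG*G .
\]
By Gronwall's inequality, this Volterra equation has at most one bounded solution. Let
\[
g(x)=\omega J_1(\omega x)/x,\qquad f(x)=J_0(\omega(x-\beta))\one\{x\ge\beta\}.
\]
Their Laplace transforms are $\sqrt{z^2+\omega^2}-z$ and $e^{-\beta z}/\sqrt{z^2+\omega^2}$. Hence $g=\omega^2/2-\frac12\int_0^xg*g$ and $f=\one\{x\ge\beta\}-\int_0^xg*f$. Since $2\beta>1$, we have $f*f=0$ on $[0,1]$. So the solution is $G=g-\sigma f$, and $G(1)=0$ becomes
\begin{equation}\label{eq:omega}
\sigma J_0((1-\beta)\omega)=\omega J_1(\omega).
\end{equation}

Suppose $\omega>j_1$, and let $x_1=j_1/\omega<1$. If $x_1<\beta$, then $G=g<0$ just after $x_1$. Otherwise $G(x_1)=-\sigma J_0(j_1-\omega\beta)<0$, because $0\le j_1-\omega\beta<j_1/2<j_0$. So a nonnegative solution has $\omega\le j_1$, and therefore $\sigma\le c(\beta)$.

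Conversely, for $\omega\in(0,j_1)$ define $\sigma$ by \eqref{eq:omega}. These values cover $(0,c(\beta)]$. The function $G=g-\sigma f$ solves \eqref{eq:limit} and is positive on $[0,\beta)$. If $G\ge0$, then $G*G>0$ on $[\beta,1]$, as $2\beta>1$. If $G*G>0$ on $[\beta,1]$, then $G\ge0$ by \eqref{eq:limit}. So the set of $\omega$ with $G\ge0$ is both closed and open in $(0,j_1)$. It contains all small $\omega$, because $G=\frac12\omega^2\one_{[0,\beta)}+O(\omega^4)$. Hence it is the whole interval.

(ii) Otherwise there are $\nu_i\notin\cK$ with $\nu_i\le\cT\nu_i$ that converge to some $\nu\in\cK$. Since $\nu*\nu$ has no atoms, $\cT\nu_i\to\cT\nu$ uniformly. Put $e=c(\beta)-\sigma$ and $\tilde G=\cT\bar G=\bar G-e\one_{[0,\beta)}$. Then $\nu_i\le\tilde G+o(1)$, so $\nu_i\le\bar G$ on $[0,\beta)$ for large $i$. On $[\beta,1]$ we have $\tilde G*\tilde G\le\bar G*\bar G-e^2(2\beta-1)$. Thus on $[\beta,1]$, for large $i$, we get $\nu_i*\nu_i\le\bar G*\bar G$ and then $\nu_i\le\cT\nu_i\le\bar G$. So $\nu_i\in\cK$, a contradiction.

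(iii) Suppose that for every $\delta$ some $\nu_\delta$ satisfies \eqref{eq:super}. For $\delta<x<1/4$, this gives $\nu_\delta((x,2x])\ge\frac x2\nu_\delta((x,2x])^2$, so $\nu_\delta((x,2x])\le2/x$.

Define $G_{i+1}=\cT G_i$ and $G^\delta_{i+1}=\one_{(\delta,1)}\cT G_i^\delta$, both starting from $0$. By induction $G_i^\delta\le\nu_\delta$, and $G_i^\delta\uparrow G_i$ on $(0,1)$ as $\delta\downarrow0$. The $G_i$ increase to a nonincreasing function $G$ with $G=\cT G$ and $\int_x^{2x}G\le2/x$ for $x<1/4$. So $G$ is finite on $(0,1]$. Moreover
\[
G(1/4)\ge\frac12\int_0^{1/4}G\int_{1/4}^{1/2}G\ge\frac\sigma8\int_0^{1/4}G .
\]
Thus $G$ is integrable, and then bounded by \eqref{eq:limit}. This contradicts (i).
\end{proof}

\subsection{Below the Threshold}

\begin{prop}\label{prop:sub}
Consider instances in which $(d,\lambda)$ converges to a point satisfying \eqref{eq:range}, and all $\pi_j\ge1/\rho$, where $\rho\to\infty$. Suppose that
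\[
\limsup s\rho^bT^2\le\sigma<c(\beta),\qquad \limsup\ln(\alpha\rho)/S\le\beta
\]
for some $\sigma>0$ and $\beta\in(1/2,1]$. Then $\max_k\Adv_k=O(1/T)$.
\end{prop}

The main difficulty is that the normalization in \eqref{eq:bp} couples all classes. Our estimates do not depend on $K$.

A \emph{message} is a random vector $X\ge0$ with $\sum_j\pi_jX_j=1$ and $\E X_j=1$ for all $j$. Let $X,M$ be independent messages with all $M_j\ge1-\lambda$, and put
\[
Z=\sum_j\pi_jX_jM_j\ge1-\lambda .
\]
Combining the two observations gives the message $XM/Z$, with the product taken coordinatewise and the law reweighted by $Z$. For a function $F$ define
\[
\hat F=Z\,F(XM/Z),\qquad I_F(X,M)=\E\big[\hat F-F(X)-F(M)\big].
\]
Now let $M=1-\lambda+\lambda X^{(t)}$. Let $Y_\tau$ be the message \eqref{eq:bp} with Poisson$(\tau d)$ children, so that $Y_0=X^{(0)}$ and $Y_1=X^{(t+1)}$. Differentiating in the Poisson mean gives
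\begin{equation}\label{eq:interp}
\E F(Y_\tau)=\E F(X^{(0)})+\tau d\,\E F(M)+d\int_0^\tau I_F(Y_u,M)\,du .
\end{equation}

Let $h(z)=z^2$ for $|z|\le1$ and $h(z)=2|z|-1$ otherwise. Define the convex functions $H(x)=h(x-1)$ and $\Psi(x)=x^r-1-r(x-1)$, and put
\[
V(X)=\max_j\E H(X_j),\qquad m(X)=\max_j\E\Psi(X_j).
\]
We will use the elementary bounds
\[
V\lesssim m,\qquad \E[X_j;X_j>2]\le2V,\qquad \E[X_j^r;X_j>2]\lesssim m,\qquad \E|X_j-1|\le\sqrt V+V .
\]
Functions of one variable are applied to a chosen coordinate $k$.

\begin{lemma}\label{lem:Z}
We have $\E[Z\mid X]=1$ and $\E[H(Z)\mid X]\le V(M)$, and likewise with $X$ and $M$ exchanged. Moreover $\E H(Z)\lesssim V(X)V(M)$.
\end{lemma}

\begin{proof}
Given $X$, the variable $Z$ is a convex combination of the $M_j$, which gives the first claims. Put $U=X-1$ and $W=M-1$. Write $U_j^>=U_j\one\{U_j>1\}$ and $U_j^\le=U_j-U_j^>$, and similarly for $W$. Then
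\[
Z-1=\sum_j\pi_jU_j^>W_j+\sum_j\pi_jU_j^\le W_j^>+\sum_j\pi_jU_j^\le W_j^\le .
\]
Since $h$ is convex and $h(3z)\le9h(z)$, the sums may be treated separately. As $\sum_j\pi_jU_j^>\le1$, convexity bounds $h$ of the first sum by $\sum_j\pi_jU_j^>h(W_j)$. The second sum is similar. For the third, the bound is $\sum_j\pi_j(U_j^\le)^2(W_j^\le)^2$. Each bound has expectation at most $V(X)V(M)$.
\end{proof}

\begin{lemma}\label{lem:psi}
$I_\Psi(X,M)\le C\,m(X)\,m(M)$.
\end{lemma}

\begin{proof}
Since $\E Z=\E X_kM_k=1$,
\[
I_\Psi=\E\Psi(X_k)\,\E\Psi(M_k)+\E\big[X_k^rM_k^r(Z^{-b}-1)\big].
\]
Write $X_k^r=L+B$ with $B=X_k^r\one\{X_k>2\}$, and similarly $M_k^r=L'+B'$. The $BB'$ term is at most $C\,\E B\,\E B'$, because $Z\ge1-\lambda$.

In the other three terms use $Z^{-b}-1\le-b(Z-1)+CH(Z)$. As $L$ and $L'$ are bounded, Lemma~\ref{lem:Z} controls the parts with $H(Z)$. The linear parts factorize; for example,
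\[
\E[BL'(Z-1)]=\sum_j\pi_j\E[BU_j]\,\E[L'W_j].
\]
They are controlled by $\sum_j\pi_j|\E BU_j|\le2\E B\lesssim m(X)$, by
\[
|\E LU_j|=|\E(L-1)U_j|\lesssim\E\big[\min(|U_k|,1)|U_j|\big]\le\E[h(U_k)+h(U_j)]\lesssim m(X),
\]
and by the same bounds for $M$.
\end{proof}

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that is $0$ on $[0,2]$ and $1$ on $[3,\infty)$. For a smooth $\varphi$ that is bounded together with its derivatives, put
\[
F_\varphi(x)=\chi(x)\,x^r\varphi(\ln x/S).
\]
The \emph{profile} of $X$ in class $k$ is the measure $\nu_X$ on $[0,1]$ given by $\int\varphi\,d\nu_X=T\,\E F_\varphi(X_k)$. Also let
\[
\Delta(X)=\sum_j\pi_j|X_j-1|\le2,\qquad F_\Delta(X)=\chi(X_k)X_k^r\,\Delta(X).
\]

\begin{lemma}\label{lem:int}
Suppose that $X$ and $M$ both have $m=O(T^{-1})$ and $V=O(T^{-2})$. Then $I_{F_\Delta}=O(T^{-2})$, and
\[
I_{F_\varphi}=\E[\hat F_\varphi;\,X_k>2,\,M_k>2]+O\big(|\varphi(0)|T^{-2}+T^{-3}\big)=O(T^{-2}).
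\]
\end{lemma}

\begin{proof}
We split according to which of $X_k,M_k$ exceed $2$.

\emph{Both.} Here $|\hat F|\lesssim X_k^rM_k^r$, which contributes $O(T^{-2})$. The terms $F(X)$ and $F(M)$ contribute $O(T^{-3})$.

\emph{Neither.} Here $F(X)=F(M)=0$, and $\hat F\ne0$ requires $X_kM_k/Z>2$. Then one of $X_k,M_k,1/Z$ exceeds $5/4$, which has probability $O(T^{-2})$. On this event $Z$ and $X_kM_k/Z$ are bounded. So $\hat F_\Delta=O(1)$ and $\hat F_\varphi=O(|\varphi(0)|+1/T)$.

\emph{Only $X_k$.} Here $F(M)=0$. The function $(\mu,z)\mapsto zF_\varphi(X_k\mu/z)$ is $O(X_k^r)$ for $0\le\mu\le2$ and $z\ge1-\lambda$. Near $(1,1)$, its first two derivatives are also $O(X_k^r)$. Thus
\[
\hat F_\varphi-F_\varphi(X_k)=c_1(M_k-1)+c_2(Z-1)+O\big(X_k^r(H(M_k)+H(Z))\big),
\]
where $c_1,c_2=O(X_k^r)$ depend only on $X$. Given $X$, both $M_k-1$ and $Z-1$ have mean zero. Their integrals over $\{M_k>2\}$ are $O(V(M))$, since $|z-1|\le1+H(z)$. The contribution is therefore $O(m(X)V(M))=O(T^{-3})$.

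For $F_\Delta$, use $|\Delta(XM/Z)-\Delta(X)|\le\sum_j\pi_jX_j|M_j/Z-1|$. This gives
\[
|\hat F_\Delta-F_\Delta(X)|\lesssim X_k^r\Big(|M_k-1|+\sum_j\pi_jX_j|M_j-1|\Big).
\]
Given $X$, the bracket has mean $O(1/T)$. So the contribution is $O(T^{-2})$.

\emph{Only $M_k$.} The same argument applies with $X$ and $M$ exchanged.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sub}]
Take $\bar G,\cK,\delta$ from Lemma~\ref{lem:eq}(ii), and put $R=\int\bar G+2$. In Steps 1--4 we assume $m(X^{(t)})\le R/T$. By Jensen's inequality this then holds at all earlier times too. Both $t$ and $k$ may depend on the instance, and no constant depends on them.

\emph{Step 1: $V$ is small.} The coordinate $X_j^{(0)}$ equals $1-\alpha+\alpha/\pi_j$ with probability $\gamma\pi_j$, equals $1-\alpha$ with probability $\gamma(1-\pi_j)$, and otherwise equals $1$. As $\Psi(x)\lesssim|x-1|^r$, we get $m(X^{(0)})\lesssim s\rho^b=O(T^{-2})$.

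Let $D(x)=\Psi(x)-d\Psi(1-\lambda+\lambda x)$. Then $D(1)=D'(1)=0$, and $d\lambda^r=1$ gives
\[
D''(x)=rb\big(x^{r-2}-(x+\lambda^{-1}-1)^{r-2}\big)>0 .
\]
Hence $D\gtrsim H$. By \eqref{eq:interp}, Lemma~\ref{lem:psi} and Gronwall's inequality, $m(Y_\tau)\le2R/T$ for $\tau\le1$. Using the martingale property as well,
\begin{equation}\label{eq:diss}
0\le\E\Psi(X_j^{(t+1)})-\E\Psi(X_j^{(t)})\le-\E D(X_j^{(t)})+O(T^{-2}).
\end{equation}
So $V(X^{(t)})=O(T^{-2})$. The same argument with $2R$ in place of $R$ gives $V(X^{(t+1)})=O(T^{-2})$. By Jensen's inequality, $V(M)$ and $V(Y_\tau)$ are also $O(T^{-2})$. Thus Lemma~\ref{lem:int} applies to $(Y_\tau,M)$.

\emph{Step 2: the profile moves slowly.} For $x>2$ we have $1-\lambda+\lambda x=\lambda x(1+O(1/x))$. Taylor's formula and $x^b\ln x\lesssim x$ give
\[
d\,F_\varphi(1-\lambda+\lambda x)=F_\varphi(x)-T^{-1}F_{\varphi'}(x)+O\big(T^{-2}x^r+(|\varphi(0)|+T^{-1})x\big).
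\]
For $x\le2$ the three $F$ terms vanish. Therefore
\begin{equation}\label{eq:edge}
d\,\E F_\varphi(M_k)=\E F_\varphi(X_k^{(t)})-T^{-2}\!\int\varphi'\,d\nu_{X^{(t)}}+O\big(|\varphi(0)|T^{-2}+T^{-3}\big).
\end{equation}
Pass to a subsequence along which $\nu_{X^{(t)}}\to\nu$ weakly. By \eqref{eq:interp}, \eqref{eq:edge} and Lemma~\ref{lem:int},
\begin{equation}\label{eq:slow}
\nu_M\to\nu/d,\qquad\nu_{Y_\tau}\to\tau\nu,\qquad\text{and in particular }\nu_{X^{(t+1)}}\to\nu .
\end{equation}

\emph{Step 3: the other classes do not interfere.} Since $\Delta(M)=\lambda\Delta(X^{(t)})$, we have $d\,\E F_\Delta(M)\le\lambda\E F_\Delta(X^{(t)})+O(T^{-2})$. Then \eqref{eq:interp} and Lemma~\ref{lem:int} give
\[
\E F_\Delta(Y_\tau)\le\lambda\,\E F_\Delta(X^{(t)})+O(T^{-2}).
\]
Iterating from time $-1$ shows that $\E F_\Delta=O(T^{-2})$ for $X^{(t)}$, $M$ and $Y_\tau$.

Let $\varphi\ge0$ be nondecreasing, and let $\zeta>0$ be small. For the pair $(Y,M)=(Y_\tau,M)$, put $x=\ln Y_k/S$ and $y=\ln M_k/S$. Then
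\[
\hat F_\varphi\le Y_k^rM_k^r\,Z^{-b}\varphi(x+y-\ln Z/S).
\]
Within $\{Y_k,M_k>2\}$, three regions contribute $o(T^{-2})$ to the expectation:
\begin{itemize}
\item $\min(Y_k,M_k)\le3$, by Step 1;
\item $\Delta(Y)+\Delta(M)>\zeta$, by the bound on $\E F_\Delta$;
\item $x+y>1+\zeta$, because there $Z\ge\pi_kY_kM_k\ge\rho^\zeta$.
\end{itemize}
Elsewhere $Z\ge\sum_j\pi_j\min(Y_j,1)\min(M_j,1)\ge1-\zeta$. Using \eqref{eq:slow} and then letting $\zeta\downarrow0$, we get
\begin{equation}\label{eq:pair}
\limsup T^2d\;\E[\hat F_\varphi;\,Y_k>2,M_k>2]\le\tau\iint_{x+y\le1}\varphi(x+y)\,d\nu\,d\nu .
\end{equation}

\emph{Step 4: $\nu\le\cT\nu$.} Let $\varphi(x)=\int_0^x\psi$ for $x\ge0$, with $\psi\ge0$ smooth and compactly supported. For $u=\alpha/\pi_k\ge1$ we have $\gamma\pi_k(1+u)^r\le s\rho^b+C\gamma\alpha$. So the source term satisfies
\[
\limsup T^2\,\E F_\varphi(X_k^{(0)})\le\sigma\varphi(\beta).
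\]
Since $\varphi\ge0$ and $\varphi(0)=0$, we have $F_\varphi''(x)\ge-Cx^{r-2}/S$. Thus $F_\varphi+\zeta\Psi$ is convex for fixed $\zeta>0$ and large $S$. Its expectation cannot decrease from $X_k^{(t)}$ to $X_k^{(t+1)}$. Multiply this inequality by $T^2$, and apply \eqref{eq:interp}, \eqref{eq:diss}, \eqref{eq:edge}, \eqref{eq:pair} and Lemma~\ref{lem:int}. The result is
\[
0\le C\zeta+\sigma\varphi(\beta)-\int\psi\,d\nu+\frac12\iint_{x+y\le1}\varphi(x+y)\,d\nu\,d\nu .
\]
As $\zeta\downarrow0$ this becomes $\int\psi\,d\nu\le\int_0^1\psi\,\cT\nu\,dx$. Hence $\nu\le\cT\nu$.

\emph{Step 5: the profiles never escape.} We claim that, far enough along the sequence, every $t$ satisfies $m(X^{(t)})\le R/T$ and $\dist(\nu_{X^{(t)}},\cK)\le\delta$ in every class. This holds at $t=-1$. Suppose that it fails along a subsequence, and let $t+1$ be the first time of failure.

We have $\Psi(x)\le\chi(x)x^r+CH(x)$. So Steps 1 and 2 give $T\,m(X^{(t+1)})\le\int\bar G+\delta+o(1)<R$. The failure must therefore be $\dist(\nu_{X^{(t+1)}},\cK)>\delta$ in some class $k$. By \eqref{eq:slow}, a subsequential limit $\nu$ of the profiles in that class has $\dist(\nu,\cK)=\delta$. By Step 4, $\nu\le\cT\nu$. This contradicts Lemma~\ref{lem:eq}(ii).

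The claim and Step 1 give $\sup_tV(X^{(t)})=O(T^{-2})$. Hence $\max_k\Adv_k=O(1/T)$.
\end{proof}

\subsection{Above the Threshold}\label{sec:above}

Fix a class $k$ in each instance, and let $\rho=1/\pi_k\to\infty$. Assume
\begin{equation}\label{eq:scal}
s\rho^bT^2\to\sigma\in(0,\infty),\qquad\ln(\alpha\rho)/S\to\beta .
\end{equation}
Since $\gamma\le1$, this forces $\beta\ge1/r>1/2$.

Let $X$ be the likelihood ratio of $P_k$ to $P$ on the infinite tree, for one of two observations. The \emph{reduced} observation records the tree and which nodes have pseudo-label $k$. The \emph{full} observation is allowed when all frequencies are equal. In both cases, $X$ has the same law under every $P_j$ with $j\ne k$. In the first case this is because $\one\{y_v=k\}$ is a Markov chain on the tree. In the second it follows by symmetry.

Fix $\delta\in(0,1/8)$. Call an instance \emph{ignited} if $P_k(X>\rho^{\delta/2})\ge\rho^{-b\delta/4}$.

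\begin{lemma}\label{lem:ign}
Along a sequence of ignited instances, $\Adv_k\ge\theta-o(1)$. There is an event $B_k$ with $P_k(B_k)\ge\theta_2-o(1)$ and $P_j(B_k)\le2d^2\pi_k^{4/3}$ for all $j\ne k$. For large $t$, the rule of Theorem~\ref{thm:main}(a) has precision $1-o(1)$ and recall at least $\theta_2-o(1)$.
\end{lemma}

\begin{proof}
Let $A_0=\{X>\rho^{\delta/2}\}$ and $u=P_k(A_0)$, so $P(A_0)\le\rho^{-\delta/2}u$. Choose $t$ with $a^tu\in[S,aS)$. Let $A_1$ be the event that the subtree of some node at depth $t$ lies in $A_0$. On survival, the copy cluster has order $a^t$ nodes at that depth, so $P_k(A_1)\ge\theta-o(1)$. Since $d=a^{1+1/b}$,
\[
P(A_1)\le d^t\rho^{-\delta/2}u\le aS\,(aS/u)^{1/b}\rho^{-\delta/2}\le\rho^{-\delta/5}.
\]
The probability $P_j(A_1)$ is the same for all $j\ne k$, so it is at most $2\rho^{-\delta/5}$.

Let $A_2$ be the event that at least $\lceil5/\delta\rceil$ nodes at depth $t'$ have subtrees in $A_1$. Either some node at depth $t'$ has class $k$, or, given the labels at that depth, the subtrees lie in $A_1$ independently with probability at most $2\rho^{-\delta/5}$. So $P(A_2)\le C_{t'}/\rho$. Letting $t'\to\infty$ slowly, we obtain $P(A_2)\le\rho^{-2/3}$ and $P_k(A_2)\ge\theta-o(1)$.

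Let $B_k$ be the event that at least two children have subtrees in $A_2$. The number of such children is Poisson. Its mean is at least $a\theta-o(1)$ under $P_k$, and at most $2d\rho^{-2/3}$ under $P_j$. This gives both bounds on $B_k$. Finally, by Bayes' rule,
\[
P_k\big(B_k,\ \pi_kX_k^{(\infty)}\le1-\pi_k^{1/4}\big)\le\pi_k^{-5/4}\max_{j\ne k}P_j(B_k)=o(1).
\]
Martingale convergence gives the recall bound at large finite depth. The precision is at least $1-\pi_k^{1/4}$ by the definition of the rule.
\end{proof}

\begin{lemma}\label{lem:not}
Every sequence of non-ignited instances has a subsequence along which $\E(1-X)_+\to0$. If such a sequence exists, then some finite measure satisfies \eqref{eq:super}.
\end{lemma}

\begin{proof}
Put $v=\E(1-X)_+$. Let $\nu$ be the law of $\ln X/S$ weighted by $TX^r\one\{X>\rho^\delta\}$, and let $N$ be its mass. We do not yet know that $N$ is bounded.

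Let $\Phi$ consist of the $\varphi\in C^2[0,1]$ that vanish on $[0,\delta]$, are positive on $(\delta,1]$, and are convex near $\delta$. For $\varphi\in\Phi$ put $F(x)=x^r\varphi(\ln x/S)$, with $F=0$ on $[0,1]$. Then
\[
F''(x)=x^{r-2}\big(rb\varphi+(2r-1)\varphi'/S+\varphi''/S^2\big),
\]
so $F$ is convex on $[0,\rho]$ for large $S$. We claim that, for fixed $\zeta\in(0,1/2)$ and some $c_\varphi>0$,
\begin{equation}\label{eq:key}
\int\varphi'\,d\nu+o(1+N)\ge\sigma\varphi(\beta)+\frac{1-o(1)}2\iint_{x+y<1-\zeta}\varphi(x+y)\,d\nu\,d\nu+c_\varphi Tv^2\,\nu([2\delta,\tfrac12]).
\end{equation}

\emph{Proof of \eqref{eq:key}.} Let $\Lambda$ be $d$ times the law of $1-\lambda+\lambda X$. The values $\mu=1-\lambda+\lambda X_w$ of the children $w$ of the root form a Poisson process. Its intensity is $\mu\,\Lambda(d\mu)$ under $P_k$. Under every other $P_j$ it is $\mu'\Lambda(d\mu)$, where $\mu'=(1-\pi_k\mu)/(1-\pi_k)$.

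Call a child \emph{large} if $\mu>\rho^{\delta/2}$, and call the root \emph{flagged} if its pseudo-label is $k$. Keep only the flag and the values of the large children. By Jensen's inequality, $\E F(X)$ is at least the integral of $ZF(A/Z)\ge0$ over the outcomes of this coarser observation. Here $A$ and $B$ are the likelihoods under class $k$ and under the other classes, and $Z=\pi_kA+(1-\pi_k)B$.

The instance is not ignited, so under every class the probability of a flag or a large child is $\rho^{-\Omega(1)}$. The absence of a flag, or of further large children, thus multiplies $A$ and $B$ by $1-\rho^{-\Omega(1)}$. Omitting these factors changes $ZF(A/Z)$ by at most $\rho^{-\Omega(1)}A^rZ^{-b}$, and does not change it unless $A/Z\ge(1-o(1))\rho^\delta$. For $X>\rho^\delta$ we also have
\[
d\,\mu^r=X^r\big(1+O(\rho^{-\delta})\big),\qquad \ln\mu/S=\ln X/S-1/T+O(\rho^{-\delta}).
\]
We retain three kinds of outcomes.
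\begin{itemize}
\item A flag and no large child. Here $Z\sim\gamma\pi_k$ and $A/Z\sim\alpha\rho$. The contribution is $T^{-2}(\sigma\varphi(\beta)+o(1))$.
\item No flag and one large child. Here $(A,B)=(\mu,\mu')$ and $Z=1$, up to the omitted factors. The contribution is
\[
\int F\,d\Lambda+o(NT^{-2})=\E F(X)-T^{-2}\Big(\int\varphi'\,d\nu+o(N)\Big).
\]
\item No flag and two large children, whose values of $X$ have levels $x,y>\delta$ with $x+y<1-\zeta$. Here $A\sim\mu_1\mu_2$ and $Z\to1$, with reference measure $\frac12\Lambda\otimes\Lambda$. The contribution is $T^{-2}$ times the second term on the right of \eqref{eq:key}.
\end{itemize}
This proves \eqref{eq:key} without its last term.

To obtain that term, also record whether some child has $\mu<1$. Given the class of the root, this bit is independent of the flag and of the large children. The two Poisson means $\int_{\mu<1}\mu\,d\Lambda$ and $\int_{\mu<1}\mu'\,d\Lambda$ are at most $d$ and differ by at least $av$. So the two laws of the bit are at total variation distance at least $e^{-d}av$.

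By convexity, recording the bit decreases none of the contributions. Consider an outcome of the second kind whose level lies in $[2\delta,1/2]$, and let $\ell=A/Z$. As $\pi_k\ell=o(1)$, the bit changes $\ell$ into $\ell(1+z)$, where $\E z=0$ and $\E|z|\gtrsim v$. On $[\ell/2,2\ell]$ we have $F''\gtrsim\ell^{r-2}$. So the gain is at least a constant times $\ell^r\,\E h(z)\ge\ell^rh(\E|z|)\gtrsim\ell^rv^2$. Integrating gives \eqref{eq:key}.

\emph{Consequences of \eqref{eq:key}.} Choose $\varphi_0\in\Phi$ with $\varphi_0'<0$ on $[2\delta,1]$, and let $N_1=\nu((\delta,2\delta])$. Then
\[
CN_1-c_0(N-N_1)+o(1+N)\ge c_0N_1^2
\]
for some $c_0>0$. So $N$ is bounded. Pass to a weak limit $\nu_\infty$ and let $\zeta\downarrow0$. For all $\varphi\in\Phi$ we get
\[
\int\varphi'\,d\nu_\infty\ge\sigma\varphi(\beta)+\frac12\iint_{x+y<1}\varphi(x+y)\,d\nu_\infty\,d\nu_\infty .
\]
Take $\varphi(x)=\int_0^x\psi+\zeta'\varphi_0(x)$, with $\psi\ge0$ smooth and compactly supported in $(\delta,1)$, and let $\zeta'\downarrow0$. This yields \eqref{eq:super} for $\nu_\infty$. In particular $\nu_\infty((2\delta,1/2))\ge\sigma/4$. The last term of \eqref{eq:key} now gives $v^2=O(1/T)$ along the subsequence.
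\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

It suffices to treat an arbitrary choice of class $k$ in each instance, and to prove the claims along some subsequence of any given subsequence. So we may assume that $\beta$ in \eqref{eq:pistar} converges.

\paragraph{Part (a).}
Let $\rho=1/\pi_k$. If $\pi_*/\pi_k$ converges to a finite limit, then $T\sim\log_a(1/s)$, and \eqref{eq:scal} holds with $\sigma\ge(1-\varepsilon)^{-b}c(\beta)$. If $\pi_*/\pi_k\to\infty$, then $s\rho^bT^2\to\infty$. In that case we erase pseudo-labels at random, which lowers $\gamma$, until $s\rho^bT^2=1+\max_{[1/r,1]}c$.

Either way, along a subsequence, \eqref{eq:scal} holds with limits that satisfy $\sigma>c(\beta)$. Take $\delta$ from Lemma~\ref{lem:eq}(iii) and use the reduced observation. By Lemma~\ref{lem:not}, all but finitely many instances are ignited. Lemma~\ref{lem:ign} gives the lower bounds.

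For the upper bound, couple $P_k$ and $P$ by changing only the label of the root. The observations agree unless some node of the copy cluster has a copied pseudo-label. Since $\gamma\alpha\to0$, this has probability $\theta+o(1)$.

\paragraph{Deleting classes.}
Let $\cS$ be a set of classes with total frequency $\eta<1$, and reveal which nodes belong to $\cS$. A parent outside $\cS$ has children of class $j\in\cS$ at rate $(d-a)\pi_j$, whatever its own class. So their subtrees carry no information about it. Neither does a pseudo-label in $\cS$.

For a root outside $\cS$, what remains is an instance of the same model, with
\begin{equation}\label{eq:del}
\tilde d=d-(d-a)\eta,\quad\tilde\lambda=\frac a{\tilde d},\quad\tilde\pi_j=\frac{\pi_j}{1-\eta},\quad\tilde\gamma\tilde\alpha=\gamma\alpha,\quad\alpha\le\tilde\alpha\le\frac\alpha{1-\eta}.
\end{equation}
Its exponent is $\tilde b=b(\eta)$. For $k\notin\cS$, the total variation distance between $P_k$ and $\sum_{j\notin\cS}\tilde\pi_jP_j$ is at most the advantage $\widetilde{\Adv}_k$ in the new instance.

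\paragraph{Part (b).}
Let $1/\rho=(1+\varepsilon)\pi_*$ and $\cS=\{j:\pi_j<1/\rho\}$. Then $S\sim\ln(1/s)/b$, so $\eta=o(1/S)$ and $\tilde b=b+o(1/S)$. Since $\ln(1/\alpha)=O(S)$, the new instance satisfies
\[
\tilde s\rho^{\tilde b}\tilde T^2\to(1+\varepsilon)^{-b}c(\beta),\qquad\ln(\tilde\alpha\rho)/S\to\beta .
\]
Proposition~\ref{prop:sub} gives $\Adv_k\le\widetilde{\Adv}_k+\eta=O(1/S)$. \qed

\subsection{Proof of Theorem~\ref{thm:jump}}

Erasing or redrawing pseudo-labels lowers $p$, so $\Adv$ and $\mathrm{Acc}$ are nondecreasing in $p$. Let $p_c=\inf\{p:\Adv(p)>\theta/2\}$ and $\rho=K$.

Suppose $p/p_*\to u\in(0,\infty)$. Then \eqref{eq:scal} holds with $(\sigma,\beta)=(u\,c(1),1)$ for revealed labels, and with $(u^rc(1/r),1/r)$ for noisy labels. For $u<1$, Proposition~\ref{prop:sub} gives $\Adv\to0$. For $u>1$, Lemmas~\ref{lem:eq}(iii), \ref{lem:not} and \ref{lem:ign} give $\Adv\ge\theta-o(1)$. Hence $p_c\sim p_*$.

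By monotonicity, it remains to consider sequences with $p\in[p_*/2,2p_*]$. Use Section~\ref{sec:above} with $\delta=1/10$ and the full observation, for which $\Adv=\E(1-X)_+$.

If $p<p_c$, then Lemma~\ref{lem:ign} shows that only finitely many instances are ignited. So $\Adv\to0$ by Lemma~\ref{lem:not}, and $\mathrm{Acc}\le1/K+\Adv\to0$.

If $p>p_c$, then Lemma~\ref{lem:not} shows that all but finitely many instances are ignited. So $\Adv\ge\theta-o(1)$ by Lemma~\ref{lem:ign}. The posterior rules in that lemma are disjoint for different classes, which gives $\mathrm{Acc}\ge\theta_2-o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:help}}

\paragraph{Part (a).}
Let $\cS=\{j:\pi_j\le(1-\varepsilon)\pi_*\}$. For $k\in\cS$, the event $A_1$ in Lemma~\ref{lem:ign} already proves the claim. So let $k\notin\cS$. The proof of Theorem~\ref{thm:main}(a) supplies the events $B_j$ of Lemma~\ref{lem:ign}, uniformly over $j\in\cS$. Their union $B$ has
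\[
P(B)\ge\theta_2x-o(1),\qquad P_k(B)\le2d^2\pi_*^{1/3}=o(1).
\]

Put $L=\ln(1/(\gamma\alpha))$, and choose $t$ with $\gamma\alpha a^t\in[L,aL)$. On a path $v_0,\dots,v_t$ from the root, call $v_i$ with $i<t$ \emph{blocked} if its subtree, with the branch of $v_{i+1}$ removed, lies in $B$. Fix a small $\zeta>0$. Let $N$ count the paths that end in a pseudo-label $k$ and have at most $\zeta t$ blocked nodes.

The offspring numbers are Poisson. So $\E N$ is $d^t$ times the corresponding probability for a single path, whose labels form a stationary reversible chain and whose side trees have the laws $P_{y_{v_i}}$, independently given the labels. The end of the path has pseudo-label $k$ with probability $\gamma\pi_k$. Reading the path upward, each node is blocked with conditional probability at least $q=(1-\lambda)P(B)$. Also
\[
d(1-q)\le d-(d-a)\theta_2x+o(1)=a^{1+1/b(\theta_2x)}+o(1).
\]
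Fix $b''\in(b',b(\theta_2x))$. For small enough $\zeta$,
\[
\E N\le\gamma\pi_kd^t\Pr\big(\mathrm{Bin}(t,q)\le\zeta t\big)\le\gamma\pi_ka^{t(1+1/b'')}\le(aL)^{1+1/b''}(\gamma\alpha)^{1/b'-1/b''}\to0 .
\]

Under $P_k$, count the nodes of the copy cluster at depth $t$ that have a copied pseudo-label. Divided by $\gamma\alpha a^t$, this count converges in law to a variable that is positive with probability $\theta$. By Markov's inequality, the expected number of these nodes whose path has more than $\zeta t$ blocked nodes is at most $\gamma\alpha a^tP_k(B)/\zeta=o(\gamma\alpha a^t)$. Hence $P_k(N\ge1)\ge\theta-o(1)$, while $P(N\ge1)\to0$.

\paragraph{Part (b).}
Let $\rho=1/\pi'$, and delete the classes with $\pi_j<\pi'$ as in \eqref{eq:del}. Along a subsequence, their total frequency $\eta\le x$ converges. The limit of $(\tilde d,\tilde\lambda)$ satisfies \eqref{eq:range}, because $\tilde b\le b(x)<1$. We have $\tilde T=O(\ln(1/(\gamma\alpha)))$ and
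\[
\tilde s\rho^{\tilde b}=\gamma\alpha(\tilde\alpha\rho)^{\tilde b}=O\big((\gamma\alpha)^{1-b(x)/b'}\big).
\]
So $\tilde s\rho^{\tilde b}\tilde T^2\to0$, and Proposition~\ref{prop:sub} applies with $\sigma=\beta=1$. Therefore $|P_k(A)-P_l(A)|\le\widetilde{\Adv}_k+\widetilde{\Adv}_l=o(1)$. \qed

\section{More Discussion of Related Work}\label{app:related}

\paragraph{Side Information on Sparse Graphs.}
Below the Kesten--Stigum bound, sufficiently weak information at the leaves of a tree is lost \citep{jm}. Exact information at the leaves can survive when there are many classes or the channel is very asymmetric \citep{mossel}. Our results quantify how much side information separates these two behaviors. Certifying a label through two agreeing branches, as in Lemma~\ref{lem:ign}, follows \citet{mossel} and \citet{kms}.

For one hidden community or two unequal ones, belief propagation has been analyzed mainly at large degree, where messages become Gaussian \citep{montanari,clm,kacs}. That approximation does not apply here, because the transition is driven by rare, very large messages. \citet{lipeel} study the detectability of minority communities from the graph alone. \citet{baranwal} studies the value of depth in message passing for two symmetric classes with features. \citet{cmsw} beat the Kesten--Stigum bound without labels when $K$ grows faster than $\sqrt n$, a regime that our order of limits excludes.

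\paragraph{Depinning Models.}
Equation \eqref{eq:limit} is the stationary form of the coalescence equation of \citet{dr}, with a source and an upper cutoff. The exponential weighting of levels, the continuum scaling and the Bessel form of source-free stationary solutions come from that line of work; see \citet{chen} for rigorous results on their model. Fractional moments are a standard tool for pinning models \citep{dglt}. What we add is the rigorous reduction of multi-class belief propagation to this equation from both sides, and the resulting thresholds.

\end{document}
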